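# A Branch-and-Cut Dominance Hierarchy for Startup Cost Formulations in Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit commitment formulations are usually ranked by their linear programming (LP) bounds. We rank them by the size of their smallest branch-and-cut proofs, with branching and cutting on arbitrary splits. Fix a generator and two formulations whose variables are determined by its on/off schedule, and allow linear side constraints with continuous and integer side variables. Suppose the variables of the first formulation span those of the second over the reals, and its integer variables span those of the second over the integers. Then the first reproduces every proof of the second with linear additive overhead. We prove that if either condition fails, the first needs exponentially larger proofs of exact optimality on some instances.

For non-decreasing startup costs, the six formulations compared by Knueven, Ostrowski and Watson satisfy

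$$\text{1-bin}\equiv\text{1-bin}^*\equiv\text{3-bin}\prec\text{STI}\prec\text{Match}\prec\text{EF}.$$

Both pairs with equal LP bounds are thus exponentially separated, and two startup categories suffice. With at most three categories and large generator capacities, the three separations also hold in the standard model, for every fixed optimality gap below 100%.

## 1 Nomenclature

### 1.1 Indices and Sets

| Symbol | Meaning |
|---|---|
| $t$ | Time steps $1,\dots,T$. |
| $s$ | Startup categories, from $1$ (hot) to $S$ (cold). |
| $\sigma\in\Sigma$ | Feasible on/off schedules of a generator, $\Sigma\subseteq\{0,1\}^T$. |

### 1.2 Parameters

| Symbol | Meaning |
|---|---|
| $UT,\ DT$ | Minimum up and down times. |
| $T_s$ | Shortest off time in category $s$, with $T_1=DT$ and $T_S=TC$. |
| $c^s$ | Startup cost in category $s$, with $0\le c^1\le\dots\le c^S$. |
| $c(\ell)$ | Startup cost after $\ell$ periods off. |
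| $\kappa(\sigma)$ | Total no-load and startup cost of schedule $\sigma$. |

### 1.3 Variables

| Symbol | Meaning |
|---|---|
| $u(t),v(t),w(t)$ | Binary status, startup and shutdown variables. |
| $c^{SU}(t)$ | Continuous startup cost. |
| $\delta^s(t)$ | Binary indicator of a startup in category $s$. |
| $x(t,t'),\ y(t,t')$ | Binary indicators of an off interval and an on interval $[t,t')$. |

## 2 Introduction

Unit commitment (UC) is solved in practice by branch-and-cut, and the purpose of a better formulation is to shorten that search. Most theory measures a proxy, the LP bound. This paper compares formulations by the size of the search itself.

Time-dependent startup costs provide a well-studied test case. The one-binary model (1-bin) of [7] is strengthened to 1-bin\* in [21], and [6] describes the convex hull for concave costs. Startup type indicators (STI) are used in [17], and [18] gives a perfect network flow formulation (EF). Knueven, Ostrowski and Watson [16] add a three-binary model (3-bin) and a matching model (Match), and order the LP bounds:

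$$z_{1bin}\le z_{1bin^*}\le z_{3bin}=z_{STI}\le z_{Match}=z_{EF}.$$

Their experiments show that this order is incomplete. STI outperforms 3-bin although the bounds coincide. In their supplement they suggest that the indicators may give the solver better cuts or better branches.

Several papers study related effects. Extended formulations can have stronger split closures [4]. Binarizations of integer variables are compared in [12], by split closures and by variable branching. Exponential lower bounds are known for split cuts alone [11], for branching alone with continuous variables [10], and for general branch-and-cut on pure integer programs [13]. Products of variables can shorten proofs of the clique-coloring principle exponentially [15, 20]. These results do not decide which of two given formulations simulates the other.

Our main result, Theorem 1, decides this when the variables are determined by the schedule and side constraints are allowed. The answer depends only on a vector space and a lattice generated by the variables. The separation half also covers formulations, such as STI and Match, whose variables are determined only after minimizing cost. Its proof does not use interpolation. Theorem 2 then orders the six formulations. With two categories it shows that the indicators of STI can give exponentially stronger cutting planes than 3-bin has, even when 3-bin may also branch. Theorem 3 uses [13] to obtain separations in the standard model with a positive optimality gap.

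Section 3 defines formulations and proofs, and Section 4 recalls the startup cost models. Sections 5, 6 and 7 prove the three theorems. Section 8 discusses their scope and Section 9 concludes.

## 3 Formulations and Branch-and-Cut Proofs

### 3.1 Formulations and Instances

Generators start online, so $u(t)=1$ and $v(t)=w(t)=0$ for $t\le0$. For every $t$ we impose

$$u(t)-u(t-1)=v(t)-w(t),\qquad \sum_{i=t-UT+1}^{t}v(i)\le u(t),\qquad \sum_{i=t-DT+1}^{t}w(i)\le 1-u(t).\tag{1}$$

A *formulation* $F$ of a generator consists of a rational polyhedron, a linear cost, and a list of integer variables. The list includes $u,v,w$, which lie in $[0,1]$ and satisfy (1).

Fix $u=\sigma\in\{0,1\}^T$ and minimize cost over the polyhedron. We call $F$ *regular* if this LP is infeasible for $\sigma\notin\Sigma$ and, for $\sigma\in\Sigma$, has a unique optimum $\phi_F(\sigma)$, which satisfies integrality and costs $\kappa(\sigma)$. A regular formulation is *single-valued* if $\phi_F(\sigma)$ is the only feasible point of this LP.

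An *instance* consists of generators, continuous or integer *side variables* with linear costs, and linear *side constraints* on the side variables and on $u,v,w$. The dispatch, demand and reserve constraints of [16, model (1)] are of this kind. An instance with no others is *standard*.

### 3.2 Proofs

We use the proof model of [1, 2], with rational data. A *split* is a disjunction $\pi\le\pi_0$ or $\pi\ge\pi_0+1$, where $\pi$ is an integer combination of integer variables and $\pi_0\in\mathbb Z$. A *cut* is an inequality valid for the current relaxation on both sides of some split.

A *proof of the bound $\gamma$* is a tree whose root is the LP relaxation. Each internal node adds one cut or branches on one split. At every leaf, the objective is at least $\gamma$ throughout the relaxation. The *size* is the number of nodes, and a *proof of optimality* has $\gamma$ equal to the optimal value. Coefficients and supports are unrestricted.

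The following two lemmas are standard in substance; see [12] and [1], respectively.

**Lemma 1.** *Let an affine map send a relaxation $R$ into a relaxation $R'$ without increasing the objective. Suppose it expresses each integer variable of $R'$ as an integer combination of $1$ and the integer variables of $R$. Then each proof for $R'$ gives a proof for $R$ of the same bound and size.*

*Proof.* Substitute the map into every split and cut. ∎

A *status face* is obtained by fixing some status variables to $0$ or $1$. For a vector $U$ of status variables and a binary vector $\omega$, write $d(U,\omega)=\|U-\omega\|_1$. This is affine on the unit cube.

**Lemma 2.** *Suppose an affine inequality $f\ge0$ holds on all $2^b$ faces obtained from a status face $G$ by fixing $b$ more status variables. Then fewer than $2^b$ cuts make it hold on $G$.*

*Proof.* If all these faces are empty, replace $f$ by $-1$. Otherwise $f$ is bounded below on the relaxation, since all nonempty status faces have the same recession cone. In either case LP duality gives an $M$ such that $f+M\,d(U,\omega)\ge0$ is valid for each of these faces $\{U=\omega\}$. A split on one status variable combines two such inequalities and removes that variable from $U$. Repeat until only the variables fixed in $G$ remain. ∎

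## 4 Startup Cost Formulations

We recall the models of [16]. In each, the cost is the no-load cost plus $\sum_t c^{SU}(t)$.

**1-bin, 1-bin\* and 3-bin** impose $c^{SU}(t)\ge0$ and, respectively, for all $s$ and $t$,

$$c^{SU}(t)\ge c^s\Big(u(t)-\sum_{i=1}^{T_s}u(t-i)\Big),\tag{2a}$$

$$c^{SU}(t)\ge c^s\Big(u(t)-\sum_{i=1}^{DT}u(t-i)\Big)-\sum_{\ell=DT}^{T_s-1}(c^s-c(\ell))\,u(t-\ell-1),\tag{2b}$$

$$c^{SU}(t)\ge c^sv(t)-\sum_{\ell=DT}^{T_s-1}(c^s-c(\ell))\,w(t-\ell).\tag{2c}$$

**STI** imposes

$$\sum_s\delta^s(t)=v(t),\qquad \delta^s(t)\le\sum_{\ell=T_s}^{T_{s+1}-1}w(t-\ell)\quad(s<S),\qquad c^{SU}(t)=\sum_sc^s\delta^s(t).$$

**Match** has variables $x(t',t)$ for $DT\le t-t'<TC$, with

$$\sum_{t'}x(t',t)\le v(t),\qquad\sum_{t'}x(t,t')\le w(t),\qquad c^{SU}(t)=c^Sv(t)-\sum_{t'}(c^S-c(t-t'))\,x(t',t).$$

**EF** sends one unit of flow from time $0$ to time $T+1$, alternating between feasible on arcs $y$ and off arcs $x$. The flows through the startup and shutdown nodes at $t$ are $v(t)$ and $w(t)$. The flow on the on arcs covering $t$ is $u(t)$, and $c^{SU}(t)=\sum_{t'}c(t-t')x(t',t)$.

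When $c^1<\dots<c^S$, all six are regular. A binary $u$ determines $v$ and $w$ through (1), and each startup must then pay at least its true cost. Uniqueness is immediate except for Match. There, each non-cold startup must be fully matched. By induction on time, the older shutdowns in its window are used up by the startups that followed them. It is therefore matched to the latest shutdown.

## 5 A Dominance Criterion

In a regular formulation, each variable defines a function on $\Sigma$ through $\phi_F$. Let

$$\mathcal V(F)=\text{the real span of }1\text{ and all variables},$$

$$\mathcal L(F)=\text{the integer span of }1\text{ and the integer variables}.$$

**Theorem 1.** *Fix a generator and two regular formulations $F,F'$ of it. Consider instances made of copies of this generator, with side constraints and with continuous and integer side variables.*

*(a) Suppose $\mathcal V(F')\subseteq\mathcal V(F)$, $\mathcal L(F')\subseteq\mathcal L(F)$, and $F$ is single-valued. On an instance with $G$ generators, each proof of size $K$ in $F'$ gives a proof of the same bound in $F$ of size $K+O(G)$.*

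*(b) Suppose either inclusion fails. There are instances of size polynomial in $n$ whose optimality is proved in $F'$ by polynomially many cuts and no branching, while every proof of optimality in $F$ has size $2^{\Omega(n)}$.*

*Constants depend on the generator and the two formulations.*

For single-valued $F$, the two inclusions are therefore necessary and sufficient for polynomial simulation. The tightness of the polyhedra does not enter.

*Proof of (a).* The polytope $\operatorname{conv}\phi_F(\Sigma)$ has a description of constant size. Each of its inequalities holds once $u$ is fixed to a binary vector, so Lemma 2 derives it with $O(1)$ cuts per generator. The inclusions give an affine map taking $\phi_F(\sigma)$ to $\phi_{F'}(\sigma)$, with the integrality property of Lemma 1. On this polytope the map preserves $u,v,w$ and cost. Apply Lemma 1. ∎

The rest of this section proves (b). Logarithms are to base two, and $M\ge1$ denotes a sufficiently large constant.

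### 5.1 Common Structure of the Instances

Give each generator a continuous side variable $q$ of unit cost, with

$$q\ge-\kappa(\sigma)-M\,d(u,\sigma)\qquad(\sigma\in\Sigma).$$

Its *excess* $e$ is its cost plus $q$. On the face $u=\sigma$ we have $e\ge0$, with equality only at $\phi(\sigma)$ and $q=-\kappa(\sigma)$. By LP duality, each variable $\psi$ of $F'$ satisfies

$$|\psi-\psi(\sigma)|\le Me\qquad\text{on the face }u=\sigma.\tag{3}$$

The generators will be arranged in an array with $N$ rows and $m$ columns. Column $j$ has total excess $E_j$ and a continuous *height* $h_j\ge0$. For a suitable $\eta>0$, the objective is

$$\min\ \sum_{j=1}^m(E_j-\eta h_j).\tag{4}$$

Integrality will force all heights to zero, as in the example of [9], and the optimal value will be zero.

In $F$ we will have a family of optimal solutions $z(\boldsymbol\sigma)$ indexed by a finite product $\prod_iX_i$. Every coordinate of $z(\boldsymbol\sigma)$ will be a sum of terms that each depend on one factor. The next two lemmas use only this structure.

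The first adapts the rectangle arguments used for threshold queries, as in [8].

**Lemma 3.** *A proof of size $K$ has a leaf whose relaxation contains $z(\prod_iX_i')$, for some $X_i'\subseteq X_i$ with $|X_i'|\ge|X_i|/K$.*

*Proof.* Descend from the root. At a node with $k$ leaves below it, maintain sets $X_i'$ of density at least $k/K$. Cuts remove none of our solutions.

At a branching, write $\pi=\sum_i\pi_i$, and let the two subtrees have $k_1$ and $k_2$ leaves. Let $\theta_i$ be the least value such that $\pi_i\le\theta_i$ on at least a fraction $k_1/k$ of $X_i'$. Then $\pi_i\ge\theta_i$ on at least a fraction $k_2/k$. The sum $\sum_i\theta_i$ is a value of $\pi$ at a solution, so it is an integer. If it is at most $\pi_0$, keep the lower parts and enter the first subtree. Otherwise keep the upper parts and enter the second. ∎

Fix such a leaf of a proof of optimality, a nonempty product $Q=\prod_iY_i\subseteq\prod_iX_i'$, and a column $j$. List the inequalities of the leaf in the order they were added. Append "objective $\ge0$", regarded as a cut from the trivial split $\pi=\pi_0=0$. The list has at most $K$ cuts.

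Start from $z(\boldsymbol\sigma)$ and vary only $h_j$. Each inequality then reads $\beta h_j\le f(\boldsymbol\sigma)$, with $f\ge0$ on $Q$. If $\beta>0$, its *tight set* is

$$Z=\{\boldsymbol\sigma\in Q:f(\boldsymbol\sigma)=0\}.$$

Since $f=\sum_if_i$, a nonempty tight set is a product $\prod_iZ_i$, where $Z_i$ minimizes $f_i$ on $Y_i$. Branching inequalities have $\beta=0$. The last tight set is $Q$.

**Lemma 4.** *Let $Z$ be the nonempty tight set of a cut with split $(\pi,\pi_0)$. Either $Z$ lies in an earlier tight set, or $\pi$ takes exactly the values $\pi_0,\pi_0+1$ on $Z$ and each level set lies in an earlier tight set.*

*Proof.* Let $Z'\subseteq Z$, and suppose some convex combination of $z(Z')$ with all weights positive lies on one side of the split. Raising $h_j$ from this point by any positive amount violates the cut and stays on that side. It must therefore violate an earlier inequality. One earlier inequality is violated for arbitrarily small amounts, and its tight set contains $Z'$.

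If $\pi$ takes a value outside $\{\pi_0,\pi_0+1\}$, apply this to $Z'=Z$ with almost all weight on a point having that value. Otherwise apply it to each nonempty level set. ∎

The third lemma controls the linear relations on a dense set. It uses a density increment, in the spirit of [14]. Let $\Omega$ be finite with $|\Omega|\ge2$. A function on $\Omega^m$ is *additive* if it is a constant plus $\sum_jf_j(\omega_j)$. Its components $f_j$ are unique up to constants. The *fibers* of $Y\subseteq\Omega^m$ at $j$ are the sets $\{\omega\in Y:\omega_j=a\}$ for $a\in\Omega$.

**Lemma 5.** *There are $\varepsilon>0$ and an integer $C$, depending only on $|\Omega|$, such that every $X\subseteq\Omega^m$ of density at least $1/K$, where $K\ge2$, has a nonempty subset $Y$ with these properties.*

1. *The additive functions vanishing on $Y$ form a space of dimension at most $C\log K$.*
2. *An additive function vanishing on at least a fraction $1-\varepsilon$ of $Y$ vanishes on $Y$.*
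3. *All but $C\log K$ coordinates $j$ are good. This means that all fibers at $j$ are nonempty, and that an additive function vanishing on at least a fraction $1-\varepsilon$ of one of them agrees on $Y$ with a function of $\omega_j$ alone.*

*Proof.* For nonempty $Y\subseteq\Omega^J$, let $\rho$ be its density and $k$ the dimension of the additive functions on $\Omega^J$ vanishing on it. Put $\lambda=(1-1/|\Omega|)^{-1/2}$. We first show

$$\rho\le\lambda^{-2k}.\tag{5}$$

Order the coordinates. Consider vanishing functions that depend only on an initial segment, and let $k_j$ be the gain in dimension when coordinate $j$ is added. Given the earlier coordinates, $\omega_j$ must be a common zero of $k_j$ linearly independent functions on $\Omega$. It thus has at most $|\Omega|-k_j$ possible values. Multiplying these bounds gives (5).

Choose $\varepsilon$ with $(1-\varepsilon)^3\lambda>1$. Consider all $J\subseteq\{1,\dots,m\}$ and all nonempty $Y\subseteq X$ that are constant outside $J$. View $Y$ as a subset of $\Omega^J$, and maximize

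$$\rho\,\lambda^k(1-\varepsilon)^{m-|J|}.$$

The maximum is at least $1/K$, while (5) gives $\rho\lambda^k\le\min(\sqrt\rho,\lambda^{-k})$. Hence $\rho\ge K^{-2}$, and both $k$ and $m-|J|$ are $O(\log K)$. Property 1 follows, since each fixed coordinate adds $|\Omega|-1$ dimensions. If property 2 failed, passing to the zero set would raise $k$ and improve the maximum.

By subadditivity of entropy, the divergences of the marginals in $J$ from uniform sum to at most $2\log K$. By Pinsker's inequality, for all but $O(\log K)$ coordinates $j\in J$, every fiber has size at least $(1-\varepsilon)|Y|/|\Omega|$. We show that each such $j$ is good.

Suppose $f$ vanishes on at least a fraction $1-\varepsilon$ of the fiber $\omega_j=a$. Its zeros there form a set $Y'\subseteq\Omega^{J\setminus\{j\}}$ of density at least $(1-\varepsilon)^2\rho$. By maximality, the vanishing space of $Y'$ has dimension at most $k$.

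Substituting $\omega_j=a$ maps the vanishing space of $Y$ into that of $Y'$. This map is injective, because a function in its kernel depends only on $\omega_j$ and all fibers are nonempty. It is therefore onto. So $f$ has the same substitution as some function vanishing on $Y$, and their difference depends only on $\omega_j$. ∎

In both cases below we may assume $2\le K\le2^n$.

### 5.2 Failure of the Lattice Inclusion

Let $\psi$ be an integer variable of $F'$ outside $\mathcal L(F)$. Choose a prime $p$ dividing its order modulo $\mathcal L(F)$, or take $p=2$ if that order is infinite. For $\alpha\in\mathbb Z$ we then have

$$\alpha\psi\in\mathcal L(F)\ \Longrightarrow\ p\mid\alpha.\tag{6}$$

**The instance.** Take $\Omega=\Sigma$, $N=n$, and the least $m$ with $2^{m-n}>p^{Cn^2}$. Place one generator in each cell $(i,j)$. Add continuous variables $\zeta_{ij},r_j$ and integer variables $k_j$, with

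$$|\zeta_{ij}-\psi(\sigma)|\le M\,d(u_{ij},\sigma)\quad(\sigma\in\Sigma),\qquad k_j+r_j=\sum_i\zeta_{ij},\qquad h_j\le r_j,\qquad h_j\le1-r_j.$$

Use objective (4) with $\eta=1/M$. In a mixed-integer solution every $\zeta_{ij}$ is an integer, so $r_j\in\{0,1\}$ and $h_j=0$.

**A short proof in $F'$.** By (3) and Lemma 2, a constant number of cuts per generator give $e_{ij}\ge0$ and $|\zeta_{ij}-\psi_{ij}|\le Me_{ij}$. Consider the split

$$\sum_i\psi_{ij}-k_j\le0\quad\text{or}\quad\sum_i\psi_{ij}-k_j\ge1.$$

Its first side gives $r_j\le ME_j$, and its second gives $1-r_j\le ME_j$. So $h_j\le ME_j$ is a cut. These $m$ cuts prove optimality.

**The lower bound in $F$.** Each choice of schedules and of $r\in\{0,1\}^m$ determines an optimal solution, with $k_j=\sum_i\psi(\sigma_{ij})-r_j$. This gives the structure of Section 5.1, with one factor $\Sigma^m$ per row and a further factor $X_0=\{0,1\}^m$. Apply Lemma 3, and then apply Lemma 5 to obtain $Y_i\subseteq X_i'$ for each row.

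Let $H_i$ be the group of functions that vanish on $Y_i$ and have the form

$$\sum_j(\alpha_j\psi+\ell_j)(\sigma_{ij}),\qquad\alpha\in\mathbb Z^m,\quad\ell_j\in\mathcal L(F).$$

These functions are integer-valued, so by property 1 the group is free of rank at most $Cn$. By (6), a function in $H_i$ determines $\alpha$ modulo $p$. The vectors $\alpha$ arising from all rows therefore span a subspace of $\mathbb F_p^m$ of dimension at most $Cn^2$.

Since $|X_0'|\ge2^{m-n}>p^{Cn^2}$, there are distinct $r^0,r^1\in X_0'$ with

$$\alpha\cdot(r^1-r^0)\equiv0\pmod p\quad\text{for every }\alpha\text{ arising from some }H_i.\tag{7}$$

Choose a column $j$ where they differ, and put $Q=\prod_{i=1}^nY_i\times\{r^0,r^1\}$.

Fix $\boldsymbol\sigma\in\prod_iY_i$. Let $Z=\prod_iZ_i\times\{r^0,r^1\}$ be the first tight set containing both $(\boldsymbol\sigma,r^0)$ and $(\boldsymbol\sigma,r^1)$. It exists because the last tight set is $Q$. It belongs to a cut, since the only original upper bounds on $h_j$ are $r_j$ and $1-r_j$.

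By Lemma 4, the split of this cut divides $Z$ into two level sets, each inside an earlier tight set. Each of those earlier sets is a product containing just one of our two points, so its last factor is a singleton. The level sets are thus

$$\prod_iZ_i\times\{r^0\}\qquad\text{and}\qquad\prod_iZ_i\times\{r^1\}.$$

Let $\alpha$ be the coefficients of $k_1,\dots,k_m$ in $\pi$. The two levels are consecutive, so $\alpha\cdot(r^1-r^0)=\pm1$. Moreover, the contribution of row $i$ to $\pi$ is constant on $Z_i$. If $|Z_i|\ge(1-\varepsilon)|Y_i|$, property 2 makes it constant on $Y_i$. Then $\alpha$ arises from $H_i$, contradicting (7).

Consequently $\prod_iZ_i$ holds at most a fraction $(1-\varepsilon)^n$ of $\prod_iY_i$. Every $\boldsymbol\sigma$ lies in such a set, and there are at most $K$ cuts. Hence $K\ge(1-\varepsilon)^{-n}$. ∎

### 5.3 Failure of the Span Inclusion

We use the following theorem of Bonet and Galesi [5]. There are unsatisfiable 3-CNF formulas $\Gamma_n$ with $N=O(n^2)$ variables and polynomially many clauses that have resolution refutations of polynomial length $R$. Every resolution refutation of $\Gamma_n$ contains a clause with at least $W=\Omega(n)$ literals. Take $n$ large enough that $W>3$.

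**Encoding a bit.** Let $\psi$ be a variable of $F'$ outside $\mathcal V(F)$. Some integer vector in $\mathbb Z^\Sigma$ is orthogonal to $\mathcal V(F)$ but not to $\psi$. Its positive and negative parts give two lists of schedules of equal length $\nu$. Each variable of $F$ has the same sum over both lists, whereas $\psi$ does not.

Let $A,B\subseteq\Sigma^\nu$ be the sets of cyclic shifts of the two lists, and put $\Omega=A\cup B$. A cell will contain $\nu$ generators with joint schedule in $\Omega$. In $F'$, an affine rescaling $\theta$ of the sum of their $\psi$ variables equals $1$ on $A$ and $0$ on $B$.

Let $\Phi$ be the space of functions on $\Omega$ spanned by $1$ and the cell's variables in $F$. It contains the optimal values of the variables $q$. Averaging over shifts shows that

$$\text{every function in }\Phi\text{ has the same mean on }A\text{ as on }B.\tag{8}$$

**The instance.** Take one row per variable of $\Gamma_n$, and $m=2CNn+1$ columns. Let $U_{ij}$ be the status vector of cell $(i,j)$. Impose $d(U_{ij},\omega)\ge1$ for each binary $\omega\notin\Omega$, and $0\le h_j\le1$.

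Read $A$ as true and $B$ as false. For every column $j$, every clause, and every choice of values $\omega_i\in\Omega$ falsifying that clause, impose

$$h_j\le\sum_{i\text{ in the clause}}d(U_{ij},\omega_i).\tag{9}$$

Use objective (4) with $\eta=1/(RM)$. Since $\Gamma_n$ is unsatisfiable, all heights vanish in a mixed-integer solution. Every array of values in $\Omega$ gives an optimal solution, so Section 5.1 applies with $X_i=\Omega^m$.

**A short proof in $F'$.** Fix a column, and let $e_i$ be the total excess of its $i$th cell. By (3), for large $M$, the form $\theta_i$ is within $Me_i$ of the cell's truth value once its status is fixed. Use Lemma 2 to derive $e_i\ge0$, $\theta_i\ge-Me_i$ and $1-\theta_i\ge-Me_i$.

For a clause $D$, let $D(\theta)$ be the sum of $\theta_i$ over its positive literals and of $1-\theta_i$ over its negative literals. For the $k$th clause $D$ of the refutation we derive

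$$h_j\le D(\theta)+kME_j.\tag{10}$$

If $D$ is a clause of $\Gamma_n$, fix its cells. Then (10) follows from (9) or from $h_j\le1$.

If $D$ is a resolvent on variable $i$, fix cell $i$ and use the premise whose literal on $i$ is false. Removing that literal and adding the missing literals of $D$ costs at most $ME_j$.

In both cases Lemma 2 derives (10) with $O(1)$ cuts. The empty clause gives $h_j\le RME_j$, and these inequalities prove optimality.

**The lower bound in $F$.** Apply Lemmas 3 and 5 to obtain sets $Y_i$. Call $j$ *exceptional* for row $i$ if some additive function vanishing on $Y_i$ has its $j$th component outside $\Phi$ and all others in $\Phi$. Such functions for distinct $j$ are linearly independent, so each row has at most $Cn$ exceptional columns. By the choice of $m$, some column $j$ is good and non-exceptional for every row. Fix it, and let $Q=\prod_iY_i$.

Independently for each row, choose $a\in A$ and $b\in B$ uniformly. Then choose points $\sigma_i^1$ and $\sigma_i^0$ uniformly from the corresponding fibers of $Y_i$ at $j$. We claim that a proper factor $Z_i\ne Y_i$ of a nonempty tight set misses both points with probability at least

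$$\mu=\min(\varepsilon^2,|\Omega|^{-2}).$$

Indeed, $Z_i$ is the zero set of an additive function that is nonnegative on $Y_i$ and has all components in $\Phi$. If $Z_i$ holds less than a fraction $1-\varepsilon$ of every fiber, the claim is immediate. Otherwise property 3 shows that this function agrees on $Y_i$ with some $f(\omega_j)$. Since $j$ is not exceptional, $f\in\Phi$. As $f$ is nonnegative and nonzero, (8) makes it positive somewhere in $A$ and somewhere in $B$. This proves the claim.

The chosen pairs form a cube $\prod_i\{\sigma_i^0,\sigma_i^1\}$, which we identify with the truth assignments of $\Gamma_n$. A tight set with at least $W$ proper factors meets this cube with probability at most $(1-\mu)^W$. Suppose $K(1-\mu)^W<1$, and choose a cube missing all such tight sets of cuts.

Every tight set now meets the cube in the empty set or in a subcube with fewer than $W$ fixed coordinates. Associate with each such subcube the clause that it falsifies. The constraints (9) give clauses of $\Gamma_n$. By Lemma 4, the subcube of a cut is covered by at most two earlier subcubes. Its clause therefore contains an earlier clause or the resolvent of two earlier clauses. The last tight set gives the empty clause.

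Deleting superfluous literals yields a resolution refutation in which every clause has fewer than $W$ literals. This is impossible, so $K\ge(1-\mu)^{-W}=2^{\Omega(n)}$. The proof of Theorem 1 is complete. ∎

## 6 Dominance Hierarchy of Startup Cost Formulations

Write $F\preceq F'$ if, on every instance, each proof in $F$ gives a proof of the same bound in $F'$ with only polynomially many extra nodes. Write $F\equiv F'$ if this holds in both directions. Write $F\prec F'$ if $F\preceq F'$ and some instances separate them as in Theorem 1(b).

**Theorem 2.** *For non-decreasing startup costs, and instances with side constraints as in Section 3,*

$$\text{1-bin}\equiv\text{1-bin}^*\equiv\text{3-bin}\prec\text{STI}\prec\text{Match}\prec\text{EF}.$$

*The separations hold for copies of one generator with $T=7$, $UT=DT=1$ and $S=2$. Moreover, on any feasible instance with $G$ generators, $O(GT^2)$ cuts raise the bound of 1-bin to at least $z_{EF}$.*

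The simulations rest on the following lemma.

**Lemma 6.** *Any inequality valid for the mixed-integer points of one generator in 1-bin can be derived with $O(T^2)$ cuts.*

*Proof.* Write it as $\sum_tf_t\ge\beta$, where $f_t$ involves the variables of period $t$. Validity implies that the coefficients of $c^{SU}$ are nonnegative.

A *state* at time $t$ is a status $b$ together with the time $\tau$ of the last switch, where $\tau=0$ means no switch. It defines a status face, which fixes $u$ on $[\tau-1,t]$. Let $J_t(b,\tau)$ be the minimum of $\sum_{i>t}f_i$ over feasible continuations. By induction on $t$, we make

$$\sum_{i\le t}f_i+J_t(b,\tau)\ge\beta\tag{11}$$

hold on the face of every state. For $t=0$ this is the assumed validity.

Take a state at $t-1$ and also fix $u(t)$. If this violates a minimum up or down time, the face is empty. Otherwise (1) determines $v(t)$ and $w(t)$, and $c^{SU}(t)$ is at least the true cost. So (11) for the resulting state holds on this face, by induction and the definition of $J$. This settles the states with $\tau<t$, and all states when $t=1$.

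For $\tau=t\ge2$, let $G_k$ be the face with $u(t)=b$ and $u=1-b$ on $[k,t-1]$. The face $G_1$ is one of those just treated. Fixing $u(k)$ divides $G_{k+1}$ into $G_k$ and another face just treated. By Lemma 2, one cut extends (11) from $G_k$ to $G_{k+1}$. Finally, $G_{t-1}$ is the face of the state $(b,t)$. Each period needs $O(T)$ cuts. ∎

*Proof of Theorem 2.*

**Simulations from left to right.** The relaxations of 3-bin, 1-bin\* and 1-bin are nested, and STI projects into 3-bin [16, Theorem 1]. Match maps into STI by letting $\delta^s(t)$, for $s<S$, be the sum of the arcs of category $s$ ending at $t$, and letting $\delta^S(t)$ be the remainder of $v(t)$. EF maps into Match by deleting arcs. Each map satisfies Lemma 1.

**3-bin $\preceq$ 1-bin.** Derive the $ST$ inequalities (2c) of each generator by Lemma 6, and then copy the 3-bin proof.

**Reaching $z_{EF}$.** Take an optimal dual solution of the EF relaxation. Use it to add up each generator's EF constraints into one inequality. The arc variables cancel, and each $c^{SU}(t)$ has coefficient one. This inequality is therefore valid for the mixed-integer points of 1-bin, and Lemma 6 derives it. Together with the remaining constraints, these $G$ inequalities give the bound $z_{EF}$.

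**Separations.** Take $TC=4$ and $c^1<c^2$, so that off times $1,2,3$ are hot. For $\ell\in\{1,2,4\}$ consider the four schedules

$$(1-a,\ \underbrace{0,\dots,0}_{\ell},\ 1-b,\ 1,\dots,1),\qquad a,b\in\{0,1\}.\tag{12}$$

The off time is $\ell+a+b$. The variables $u,v,w$ are affine in $(a,b)$, while the product $ab$ is not.

- For $\ell=2$, the startup is cold exactly when $a=b=1$, so $\delta^2(5)=ab$. Hence $\mathcal L(\text{STI})\not\subseteq\mathcal L(\text{3-bin})$.
- For $\ell=1$, every startup is hot and all STI variables are affine. Match has $x(1,4)=ab$. Hence $\mathcal V(\text{Match})\not\subseteq\mathcal V(\text{STI})$.
- For $\ell=4$, every startup is cold and all Match variables are affine. EF has $x(1,7)=ab$. Hence $\mathcal V(\text{EF})\not\subseteq\mathcal V(\text{Match})$.

Theorem 1(b) applies in each case. ∎

Table 1 compares the two hierarchies.

**Table 1: LP bounds and proof sizes**

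| Formulations | LP bounds [16] | Proof sizes | Failing inclusion for $S=2$ |
|---|---|---|---|
| 1-bin, 1-bin\*, 3-bin | may differ | polynomially equivalent | none |
| 3-bin, STI | equal | exponentially separated | lattice only |
| STI, Match | may differ | exponentially separated | span and lattice |
| Match, EF | equal | exponentially separated | span and lattice |

## 7 Separations on Standard Instances

The instances above have extra side constraints, and their lower bounds concern exact optimality. We now remove both features. The price is large capacities and, for the first pair, a third startup category.

**Theorem 3.** *Let $(F,F')$ be (3-bin, STI), (STI, Match) or (Match, EF), and fix a rational $\epsilon\in(0,1)$. There are standard instances of encoding length polynomial in $n$, with $T=4$, $S\le3$ and optimal value at least $1$, such that:*

- *optimality has a proof of size $O(n^3)$ in $F'$;*
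- *every proof in $F$ of a bound exceeding $\epsilon$ has size $2^{\Omega(n^{1/4})}$.*

We use two published results. Consider an infeasible binary system $A\mathbf x+C\mathbf z\le\mathbf a$, $B\mathbf y+D\mathbf z\le\mathbf b$ in $n'$ variables, with $C\ge0$ and $D\le0$. A branching refutation with $K$ leaves gives a monotone real circuit of size $(n'K)^{O(\log n')}$ separating the vectors $\mathbf z$ feasible for the first part from those feasible for the second [13, Theorem 4]. For $k=\lfloor\frac18(n/\log n)^{2/3}\rfloor$, monotone real circuits separating $(k-1)$-colorable $n$-vertex graphs from those with a $k$-clique have size $2^{\Omega((n/\log n)^{1/3})}$ [19], as stated in [13, Theorem 2].

The short proof below follows the known use of products for this principle [15, 20].

*Proof.* Use binary variables, with vertices $i,j\le n$ and colors $l\le k-1$, subject to

$$\sum_ia_i+k\xi\ge k,\quad a_i+a_j\le1+z'_{ij},\quad z'_{ij}\le z''_{ij},\quad b_{il}+b_{jl}+z''_{ij}\le2,\quad\sum_lb_{il}\ge1,\tag{13}$$

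where $i<j$ in the pair constraints. Turn each inequality into an equation with binary slack variables, using exactly one for $z'_{ij}\le z''_{ij}$. The system forces $\xi=1$, and it has a solution with all $a_i=0$.

**The generators.** Let $\mathbf 1_t$ be the $t$th unit vector of $\mathbb R^4$. For every variable $\zeta$ of the system, create ten generators, with status vectors $U_{\zeta,t},\bar U_{\zeta,t}$ for $t\le4$ and $H_\zeta,\bar H_\zeta$. For every $(i,l)$, create a *product generator* with status vector $P_{il}$. All minimum times are $1$, except that $H_\zeta$ and $\bar H_\zeta$ have $DT=4$. We will enforce

$$U_{\zeta,t}+\bar U_{\zeta,t}=\mathbf 1_t,\qquad H_\zeta+\sum_tU_{\zeta,t}=\bar H_\zeta+\sum_t\bar U_{\zeta,t}=(1,1,1,1),$$

$$P_{il}+U_{a_i,1}+U_{b_{il},3}=(1,0,1,1).$$

By (1), $H_\zeta$ and $\bar H_\zeta$ are non-increasing, even in the relaxation. These equations thus force $U_{\zeta,t}=\zeta\mathbf 1_t$ for a single value $\zeta$, and $P_{il}=(1-a_i,0,1-b_{il},1)$. Also write the equations of (13) on the vectors $U_{\zeta,1}$, using $\bar U_{\zeta,1}$ to make all coefficients nonnegative.

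Only $U_{\xi,1}$ has a no-load cost, equal to $1$. Only the $n_0=n(k-1)$ product generators have startup costs. With $c=\epsilon/(2n_0)$, these costs are as follows.

| Pair | Startup costs | $p_{il}$ in $F'$ | $\chi_{il}$ in $F'$ |
|---|---|---|---|
| 3-bin, STI | $c$ for off times $1,2$; $2c$ for $3$; then $c+1$ | $\delta^2(4)$ | $\delta^3(4)$ |
| STI, Match | $c$ for off times $1,2,3$; then $c+1$ | $x(1,4)$ | $v(4)-\sum_tx(t,4)$ |
| Match, EF | $c$, with $S=1$ | $x(1,4)$ | $0$ |

**The demands.** We combine the equations by classical base expansion. Number them as $\sum_g\alpha_{rg}u_g=d_r$, for $r=0,1,\dots$, and let $\rho_r(t)$ be their residuals. Choose an integer $B$ with $|\rho_r(t)|\le B-2$ on the unit cube.

Give generator $g$ minimum output, maximum output, and startup and shutdown limits all equal to $\sum_r\alpha_{rg}B^r$. Let demand be $\sum_rB^rd_r(t)$, with no wind or reserve. The demand constraint is then $\sum_rB^r\rho_r(t)=0$.

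Each tail $\sum_{r\ge r_0}B^{r-r_0}\rho_r(t)$ is an integer form of absolute value below $1$ in the relaxation. Two cuts set it to zero. Thus $O(n^3)$ cuts recover all the equations, and the optimal value is $1+n_0c$.

**A short proof in $F'$.** After these cuts, a product generator has $w(1)=a_i$, $w(2)=1-a_i$, $w(3)=0$ and $v(4)=b_{il}$. Its cost is at least $c+\chi_{il}$, with $\chi_{il}\ge0$, and

$$a_i+b_{il}-1-\chi_{il}\le p_{il}\le\min(a_i,b_{il}).$$

Branch on $\xi+\sum\chi_{il}$. Where it is at least one, the objective is at least $1+n_0c$. Where it is zero, derive the following cuts:

- $a_i\le\sum_lp_{il}$, by splitting on $a_i$;
- $p_{il}+p_{jl}\le1$, by splitting on $z'_{ij}$;
- $\sum_{i\le j}p_{il}\le1$ for successive $j$, by splitting on $p_{jl}$.

These give $k\le\sum_ia_i\le k-1$, which closes the branch.

**The lower bound in $F$.** Set $\xi=0$ in the equations of (13). Replace each middle equation by $z'_{ij}\le z_{ij}\le z''_{ij}$, and read its slack as $z''_{ij}-z'_{ij}$. This binary system has the form required by [13], and its two parts describe colorable graphs and graphs with a clique. Give it the constant objective $\epsilon$.

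We map its relaxation affinely into that of $F$. Each generator other than a product generator alternates between two schedules according to one variable, so we interpolate between their points in $F$. For product generators, $u,v,w$ are integer affine functions of $(a_i,b_{il})$. Put $c^{SU}=2cv$ for 3-bin, $\delta^1=v$ for STI, and $c^{SU}=cv$ for Match. These choices are feasible at the four corners, and hence on the whole square. The total cost is at most $\epsilon$.

By Lemma 1, a proof of a bound exceeding $\epsilon$ becomes a refutation of the binary system. Each cut can now be replaced by branching: scale it to integer coefficients, branch on it, and close the violated side with the cut's own split. This multiplies the size by at most four. The two cited results give

$$\log n\cdot\log(nK)=\Omega\big((n/\log n)^{1/3}\big),$$

and so $K\ge2^{\Omega(n^{1/4})}$. ∎

## 8 Discussion

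With two categories, the cold indicator of STI is an affine function of $v(t)$ and $c^{SU}(t)$. What STI adds to 3-bin is the declaration that this quantity is an integer. In Section 5.2 the solver uses it through one split per column on a count of cold starts. No combination of cuts and branching in 3-bin can imitate this at polynomial size. This confirms, in the worst case, the cutting-plane explanation proposed in [16].

The advantage of Match over STI also survives tightening. Replacing each STI polyhedron by its integer hull leaves its span and lattice unchanged, so Theorem 1(b) still applies.

These results concern the shortest proofs on constructed instances. They do not show that a solver will find those proofs, and they ignore the cost of solving each LP, which was substantial for EF in [16]. Theorem 1(b) requires exact optimality, and its lattice case uses general integer side variables. Theorem 3 uses capacities with polynomially many digits. We leave open whether two categories separate 3-bin from STI on standard instances or with a fixed positive gap.

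## 9 Conclusions

For single-valued formulations of a fixed generator, with side constraints allowed, one formulation simulates another in branch-and-cut exactly when it contains the other's span and lattice. The resulting order of the six startup cost formulations differs from their LP order. Polynomially many cuts close all the LP gaps among them, whereas STI, Match and EF each add variables that can shorten proofs exponentially.
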